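# Identifiability of Deep Latent Variable Models from Binary Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a deep generative model with continuous latent variables is determined by the distribution of finitely many binary outputs. The identifiability theory of variational autoencoders covers continuous observations, and the binary case has been open since a proof for it was withdrawn. We settle it for generic output weights. Suppose the last hidden layer has width $m$, and the prior and hidden layers have $q$ parameters. For tanh decoders with non-decreasing widths and almost all weights, $O(m\log(q+m))$ Bernoulli outputs determine the distribution of the logits exactly. For any fixed non-redundant hidden layers, including ReLU layers, $q+O(m^2)$ outputs suffice. These results hold even when each output is flipped with its own unknown probabilities, which are also identified. The known theorems for continuous data therefore extend to binary data. Finally, we show that the logarithmic and linear terms in our general bound are both necessary.

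## 1 Introduction

A variational autoencoder (VAE) draws a latent vector from a prior, passes it through a neural network, and emits a noisy observation. The latent variables can be interpreted only if the model is identifiable, that is, if the observed distribution determines it up to simple symmetries.

For continuous observations, identifiability holds given an auxiliary variable [10], or given a mixture prior and a piecewise affine decoder [12]. These proofs first remove the additive observation noise by deconvolution, and then work with the distribution of the decoder's output.

Binary data, such as test answers, symptoms and binarized images, are instead modeled by a Bernoulli layer with a logistic link [11]. Here deconvolution is unavailable. The observed distribution consists of finitely many numbers, while the distribution of the logits is infinite-dimensional. The first version of [10] claimed a proof for discrete observations. A corrigendum withdrew it, and the current version states that this case needs a separate theory (see also [8]).

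In this paper, we show that finitely many binary outputs determine the distribution of the logits. Our contributions are the following.

1. **Identifiability Theorem:** *Theorem 1* gives an explicit number of outputs that identifies the distribution of the last hidden layer, the output weights and all flip probabilities, up to one affine change of coordinates. The conclusion is exact and global. Competing models may have arbitrarily large or degenerate parameters.

2. **Neural Decoders:** We obtain the bound $O(m\log(q+m))$ for generic tanh networks, and $q+O(m^2)$ for fixed tanh or ReLU hidden layers. This extends the theorems of [10] and [12] to binary data (*Section 4.4*).

3. **Lower Bounds:** For fixed $m$, both terms in the bound of Theorem 1 have the optimal order (*Section 5*).

## 2 Related Work

Three lines of work are closest to ours.

**Deep Models with Continuous Observations:** Khemakhem et al. [10] and Kivva et al. [12] identify the latent variables from the distribution of a continuous decoder output. We supply the step that their theorems lack for binary data.

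**Discrete Latent Variables:** Allman, Matias and Rhodes [1] prove generic identifiability of finite latent class models using Kruskal's theorem. Their number of outputs grows with the number of latent states, so the method does not reach continuous latent variables.

**Continuous Latent Variables with Binary Observations:** The exact results we know concern linear decoders. For Gaussian latent variables and the probit link, Fang et al. [6] characterize identifiable bifactor models. In the same setting, Hyttinen, Barin-Pacela and Hyvärinen [8] study binary independent component analysis. They identify a latent correlation matrix, prove unidentifiability for two outputs, and give numerical evidence for identifiability with more.

For flexible models, the guarantees are asymptotic in the number $n$ of outputs. Douglas [5] treats monotone response curves. Cui and Xu [4] treat linear decoders with an unrestricted prior, and show under regularity conditions that observationally equivalent decoders agree up to rotation and an error $\exp(-c\log^2 n)$. We assume finitely many parameters, and obtain zero error at a finite $n$, with nonlinear decoders and unknown flip noise.

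Our proof uses John's differential equations [9] and a dimension count in the style of Sontag [13]. The passage from local to global uniqueness has an analogue for tensor decompositions in [3].

## 3 Problem Setup

Let $Z\in\mathbb R^r$ be the latent vector and $h=h(Z)\in\mathbb R^m$ the last hidden layer. We call the distribution $\nu$ of $h$ the *feature law*. Write $x=(1,h)$ and $\sigma(u)=1/(1+e^{-u})$.

Output $j$ has weights $\beta_j=(b_j,w_j)\in\mathbb R^{1+m}$. Given $h$, independent bits are drawn with means $\sigma(\beta_j\cdot x)$. Each bit then passes through its own unknown binary channel, whose two flip probabilities sum to less than one. The observed bits therefore satisfy
$$P(Y_j=1\mid h)=f_{\theta_j}(h):=c_j+s_j\,\sigma(\beta_j\cdot x),\qquad \theta_j=(c_j,s_j,\beta_j),\quad s_j>0.$$
The usual Bernoulli decoder has $c_j=0$ and $s_j=1$.

**Notation:** Let $p=m+3$, $f_j=f_{\theta_j}$, $\sigma_j=\sigma(\beta_j\cdot x)$ and $\dot\sigma=\sigma-\sigma^2$. We write $\nu(\phi)$ for an expectation, $K$ for the support of $\nu$, and $\Psi_\#\nu$ for the image of $\nu$ under a map $\Psi$. Primes denote a competing model with the same $m$ and $n$. A smooth function is *flat* at a point if its Taylor series there is zero.

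Knowing the law of $Y$ is equivalent to knowing the moments
$$M_S(\nu,\theta)=\nu\Big(\prod_{j\in S}f_j\Big),\qquad S\subseteq[n].$$
These are defined for all $\theta_j\in\Theta=\mathbb R\times(0,\infty)\times\mathbb R^{m+1}$, and our proofs use this larger set.

A *chart* with $q\ge0$ parameters assigns to each $\eta$ in an open subset of $\mathbb R^q$ a probability law
$$\nu_\eta(\phi)=\int\phi(h_\eta(\omega))\,\rho_\eta(\omega)\,d\mu(\omega).$$
Here $h_\eta$ and $\rho_\eta$ are smooth in $\eta$. For each integer $l$, we require that
$$\Big(\sum_{|\alpha|\le l}|\partial_\eta^\alpha\rho_\eta|\Big)\Big(1+\sum_{|\alpha|\le l}|\partial_\eta^\alpha h_\eta|\Big)^l e^{l|h_\eta|}$$
has a $\mu$-integrable bound, locally uniformly in $\eta$.

**Assumption 1.** The competing feature laws form a family $\mathcal F'$ that is a countable union of charts.

**Assumption 2.** The support $K$ of the true feature law is connected and lies in no hyperplane.

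**Assumption 3.** The true feature law has bounded support, or is the image of a finite mixture of non-degenerate Gaussians under a continuous map that is affine on each of finitely many polyhedra covering $\mathbb R^r$.

Assumption 1 permits differentiation under the integral, and holds for tanh and ReLU networks with Gaussian mixture priors (Appendix E). For these networks, Assumption 2 says that no unit of the last hidden layer is an affine combination of the others. Assumption 3 covers any network with a bounded last activation, as well as ReLU and leaky ReLU networks with such priors.

**Definition 1.** Models $(\nu,\theta)$ and $(\nu',\theta')$ are **equivalent** if $c'=c$, $s'=s$, and some invertible affine map $\Psi$ satisfies $\nu'=\Psi_\#\nu$ and $\beta'_j\cdot(1,\Psi h)=\beta_j\cdot(1,h)$ for all $j$ and $h$.

Equivalent models have the same flip probabilities and the same joint law of the logits.

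**Definition 2.** The **tangent space** $W_\eta$ is spanned by the functionals $\phi\mapsto\partial_{\eta_i}\nu_\eta(\phi)$ and $\phi\mapsto\nu_\eta(\nabla\phi\cdot X)$, where $X$ ranges over affine vector fields on $\mathbb R^m$. Its dimension $d(\eta)\le q+m(m+1)$ is the **rank** at $\eta$.

These functionals act on smooth $\phi$ for which $\phi$ and $\nabla\phi$ grow at most exponentially. Each $\delta\nu\in W_\eta$ is determined by the entire function $y\mapsto\delta\nu(e^{y\cdot h})$, by Fourier inversion and a cutoff.

## 4 Identifiability Results

The argument has three parts: (i) a small set of outputs determines the model to first order, (ii) two models that continue to agree while three outputs move freely have the same features, and (iii) three such outputs exist for almost all weights.

Throughout, $d=d(\eta)$ and
$$k=\lceil\log_2(d+8)\rceil,\qquad a=m(2k+1).$$

### 4.1 Few outputs determine the model to first order

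For a set $A$ of outputs, let $J_A$ be the derivative of $(M_S)_{S\subseteq A}$, viewed as a linear map on $W_\eta\oplus(\mathbb R^p)^A$.

**Lemma 1.** *Suppose $\nu_\eta$ satisfies Assumption 2 and $|A|\ge a$. For almost every $\beta$ and all $(c,s)$,*
$$\operatorname{rank}J_A\ \ge\ d+p|A|-m(m+1).$$

*Proof Idea.* As the biases tend to $-\infty$, products of outputs become exponentials of subset sums of the $w_j$. Doubling weights along each axis give an exponentially large grid of sums. Comparing two subsets with equal sums eliminates the unknown change in the feature law. Appendix B has the details.

### 4.2 Three free outputs determine the features

**Lemma 2.** *Suppose $\nu$ satisfies Assumptions 2 and 3. For almost every $(\beta_1,\beta_2)$, the following holds. Let $\nu'\in\mathcal F'$, and let $A$ be a set of outputs disjoint from $\{1,2,3\}$. For $j=1,2,3$, let $\psi_j$ be a local diffeomorphism of $\Theta$ with $\psi_j(\theta'_j)=\theta_j$. Suppose that for every $S\subseteq A\cup\{1,2,3\}$,*
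$$G_S(\tau)=\nu'\Big(\prod_{i\in S\cap A}f'_i\prod_{j\in S\setminus A}f_{\tau_j}\Big)-\nu\Big(\prod_{i\in S\cap A}f_i\prod_{j\in S\setminus A}f_{\psi_j(\tau_j)}\Big)\tag{1}$$
*is flat at $\tau=(\theta'_1,\theta'_2,\theta'_3)$. Then there is an invertible affine $\Psi$ with $\nu'=\Psi_\#\nu$ and $f'_i\circ\Psi=f_i$ on $K$ for all $i\in A$.*

*Proof Idea.* The gradients of any two outputs with respect to their weights are parallel, since both are multiples of $x$. The third output transfers this relation from one model to the other, which forces $\psi_1$ to be affine in the weights to all orders. The exponential tail of $\sigma$ then fixes the bias direction, the scale and the noise. See Appendix C.

### 4.3 Extension to the whole model

**Theorem 1.** *Let $\eta\mapsto\nu_\eta$ be a chart, and let $\mathcal F'$ satisfy Assumption 1 with all ranks at most $d'$. For almost every $\eta$, the following holds. Suppose $\nu_\eta$ satisfies Assumptions 2 and 3, and*
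$$n\ \ge\ g+3m\lceil\log_2(d(\eta)+8)\rceil,\qquad g=\max\{d'-d(\eta),0\}.\tag{2}$$
*Then for almost every $\beta\in\mathbb R^{n(m+1)}$ and all flip probabilities, every model $(\nu',\theta')$ with $\nu'\in\mathcal F'$ and the same law of $Y$ is equivalent to $(\nu_\eta,\theta)$.*

*Proof Idea.* By Sard's theorem, a competitor at a generic point can follow every infinitesimal change of the true model. Freeze the true feature law and $a$ outputs. By Lemma 1, the competitor has at most $g$ directions in which to move its own feature law and these outputs. Removing these directions ties up at most $g$ more outputs, so three remain free and Lemma 2 applies. See Appendix D.

**Remarks:** (i) A single law is a chart with $q=0$, so the theorem also applies to any prescribed feature law satisfying Assumptions 2 and 3. (ii) Competitors cannot be allowed a wider last layer. With the extra feature $\sigma^{-1}(f_1(h))$, a competitor can explain a noisy first output without noise.

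### 4.4 Examples

In the next two corollaries, the prior is a Gaussian or a Gaussian mixture with a fixed number of components, and $q$ counts its free parameters together with the hidden weights. Competitors range over all parameter values of the same architecture.

**Generic tanh decoders:** This class includes the Bernoulli decoder of [11].

**Corollary 1.** *Consider a tanh network with widths $r\le m_1\le\dots\le m_L=m$. If*
$$n\ge3m\lceil\log_2(q+m^2+m+8)\rceil,$$
*then for almost all prior parameters and weights, and all flip probabilities, the law of $Y$ determines the model up to equivalence.*

**Arbitrary hidden layers:** Here only the output layer needs to be generic.

**Corollary 2.** *Consider a tanh, ReLU or leaky ReLU network with any widths. Fix any prior and hidden weights satisfying Assumption 2. If*
$$n\ge q+m^2+3m\lceil\log_2(m^2+m+8)\rceil,$$
*then for almost all output weights and all flip probabilities, the law of $Y$ determines the model up to equivalence.*

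Both are proved in Appendix E.

**Recovering the latent variables:** Let $F(z)=(\beta_j\cdot(1,h(z)))_{j\le n}$ be the logit map. It is injective when $h$ is injective and the $w_j$ span $\mathbb R^m$. In the setting of either corollary, equal laws of $Y$ imply that $F(Z)$ and $F'(Z')$ have equal laws. The same then holds after adding independent Gaussian noise. Thus the following two theorems apply to binary observations.

- *Auxiliary variables* [10, Theorem 1]. Suppose that, given an observed context $u$, each prior is a product of one-dimensional exponential families. Let $T$ collect the sufficient statistics and $\lambda(u)$ the natural parameters. Assume that $F,F'$ are injective, that the statistics of each coordinate are differentiable almost everywhere and linearly independent on every set of positive measure, and that the differences $\lambda(u)-\lambda(u_0)$ span the natural parameter space. Then equal conditional laws imply that $T\circ F^{-1}$ is an invertible affine function of $T'\circ F'^{-1}$. To use this, we apply our result in each of finitely many contexts.

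- *No auxiliary variables* [12]. If $Z,Z'$ are Gaussian mixtures on $\mathbb R^r$ and $F,F'$ are continuous, injective and piecewise affine, then equal laws imply that the priors and the maps agree up to one invertible affine transformation of the latent space.

## 5 Lower Bounds on the Number of Outputs

**Theorem 2.**

*(a) Suppose $n\ge m$ and a chart has rank at least $2^n$ at some point. Then on a nonempty open set of $(\eta,\theta)$, there is an inequivalent model from the same chart with the same law of $Y$.*

*(b) Let $\nu=N(0,I_m)$. For every $n$, there are a chart $\mathcal F'$ with $n(m+1)$ parameters, flip probabilities, and a nonempty open set of $\beta$, such that each of these models has an inequivalent competitor from $\mathcal F'$ with the same law of $Y$.*

The proof is in Appendix F. By part (a), the term $\log d$ in (2) is needed. In part (b) we have $g\le(n+m)(m+1)$, so a term linear in $g$ is needed too. Part (b) also shows that exact identifiability fails for every $n$ if the feature law is unrestricted.

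The upper and lower bounds differ by factors of order $m$, and we do not close this gap. Our results also leave open the exceptional null sets, softmax outputs, and efficient estimation from samples.

## A Preliminaries

In this appendix, $\nu$ satisfies Assumption 2 and has all exponential moments.

**Lemma 3.** *Let $\lambda$ be a finite signed measure on pairs $(h,u)\in\mathbb R^m\times\mathbb R$, with $\int e^{t|h|}d|\lambda|<\infty$ for all $t$. If $\delta\mapsto\int\sigma(u+\delta\cdot x)\,d\lambda$ is flat at $0$, then the $h$-marginal of $\lambda$ is zero.*

*Proof.* For a multi-index $\alpha$, the function $t\mapsto\int h^\alpha\sigma(u+t)\,d\lambda$ is bounded and analytic on $\mathbb R$. By hypothesis, its derivative of order $|\alpha|$ is flat at $0$. So it is a bounded polynomial, hence constant. Its limits at $\pm\infty$ give $\int h^\alpha d\lambda=0$. The Fourier transform of the marginal is entire and flat at $0$, so it vanishes. ∎

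**Lemma 4.** *For almost every $(\beta_1,\beta_2)$, if $\sum_{i,j=0}^2P_{ij}(h)\sigma_1^i\sigma_2^j=0$ on $K$ for polynomials $P_{ij}$ of degree at most two, then every $P_{ij}$ vanishes on $K$.*

*Proof.* Let $P_1,\dots,P_N$ be a basis of these polynomials restricted to $K$. After clearing denominators, it suffices to prove that the $9N$ functions $P_l(h)e^{(i\beta_1+j\beta_2)\cdot x}$ are independent.

Choose $N$ points of $K$ at which the evaluation matrix of the $P_l$ is invertible. The closed set $K$ has no isolated points, so each of its nonempty open subsets is uncountable. By perturbation, we obtain nine such $N$-tuples whose $9N$ vectors $x$ are linearly independent over $\mathbb Q$.

Expand the $9N\times9N$ evaluation determinant along its nine blocks of columns. Each assignment $x\mapsto(i(x),j(x))$ of $N$ points to each block contributes a constant times
$$\exp\Big(\beta_1\cdot\sum_x i(x)x+\beta_2\cdot\sum_xj(x)x\Big).$$
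These exponentials are distinct, and at least one constant is nonzero. So the determinant is a nonzero entire function of $(\beta_1,\beta_2)$. ∎

**Lemma 5.** *Let $\mathcal G$ be a countable set of smooth functions, each defined on an open subset of $\mathbb R^N\times\mathbb R^{N'}$. Let $T_z$ be the common kernel of the differentials $dG(z)$, over all $G\in\mathcal G$ that are defined and vanish at $z$. For almost every $u\in\mathbb R^N$ and every $v$, the space $T_{(u,v)}$ projects onto $\mathbb R^N$.*

*Proof.* Among the functions vanishing at $z$, choose finitely many whose differentials form a basis of the annihilator of $T_z$. The set where they vanish with independent differentials is a manifold whose tangent space at $z$ is $T_z$. There are countably many such manifolds. Apply Sard's theorem to the projection of each to $\mathbb R^N$. ∎

We use Lemma 5 together with two elementary facts.

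**(F1)** A subspace of codimension at most $g$ in a product of $t$ vector spaces projects onto the product of some $t-g$ factors. Indeed, its annihilator restricts injectively to some set of at most $g$ coordinates. Discard the factors containing them.

**(F2)** Suppose $G(z)=0$, and $\mathcal G$ contains $G$ and all its partial derivatives in a group of variables $\tau$. Suppose a subspace of $T_z$ projects onto the $\tau$-directions, and on this subspace the other variables contribute nothing to the differentials of these functions. Then $G$ is flat in $\tau$ at $z$. Indeed, every derivative that vanishes at $z$ has zero $\tau$-gradient, and we induct on the order.

**Lemma 6.** *For almost every $\beta$, all $(c,s)$, every output $j$ and every set $B\not\ni j$ of outputs:*

*(a) If $|B|=m+2$, the map $\tau\mapsto\big(\nu(f_\tau),(\nu(f_\tau f_i))_{i\in B}\big)$ has an invertible derivative at $\theta_j$.*

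*(b) If $|B|=m+4$ and $\tau\in\Theta$ satisfies $\nu((f_\tau-f_j)\sigma_i)=0$ for all $i\in B$, then $\tau=\theta_j$.*

*Proof.* (a) For fixed nonzero $\phi\in L^2(\nu)$, the zeros of $\beta_i\mapsto\nu(\phi\sigma_i)$ form a null set. Indeed, almost all of them are flat points by Lemma 5 and (F2), and Lemma 3 excludes flat points.

By Lemma 4, the $p$ partial derivatives of $f_\tau$ at $\theta_j$ are independent for almost every $\beta_j$. Their span contains $1$, so its mean-zero subspace has dimension $m+2$. Orthogonality to each successive generic $\sigma_i$ lowers this dimension by one.

(b) Applying one increasing affine map to $f_j$ and $f_\tau$, we may assume $f_j=\sigma_j$. Use Lemma 5 with $u=(\beta_j,\beta_B)$, $v=\tau$, and the functions $\nu((f_\tau-\sigma_j)\sigma_i)$ with all their $\beta_i$-derivatives. The directions with $\delta\beta_j=0$ and $\delta\tau=0$ project to a subspace of codimension at most $m+3$ in the $\beta_B$-directions. By (F1) and (F2), one of the functions is flat in its $\beta_i$. Lemma 3 gives $f_\tau=\sigma_j$ on $K$.

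Write $\tau=(c,s,\tilde\beta)$. Apply Lemma 5 again, with $u=\beta_j$ and the functions $f_\tau(h)-\sigma(\beta_j\cdot x)$ for $h$ in a countable dense subset of $K$. Choose $\delta\beta_j$ with $\delta\beta_j\cdot x=h_1$. Some $\delta\tau$ then satisfies
$$h_1(\sigma_j-\sigma_j^2)=\delta c+\frac{\delta s}{s}(\sigma_j-c)+\frac{\delta\tilde\beta\cdot x}{s}(\sigma_j-c)(c+s-\sigma_j)\quad\text{on }K.$$
By Lemma 4, we may compare powers of $\sigma_j$. The squares give $\delta\tilde\beta\cdot x=sh_1$. Since $h_1$ is not constant, the other two powers give $2c+s=1$ and $c(c+s)=0$. As $s>0$, we get $(c,s)=(0,1)$. Assumption 2 then gives $\tilde\beta=\beta_j$. ∎

## B Proof of Lemma 1

**Lemma 7.** *Let $\mathcal V$ be a space of entire functions of $m$ variables with $\dim\mathcal V<2^k$. For almost every $t\in\mathbb R^m$, no nonzero element of $\mathcal V$ vanishes at all points $(n_1t_1,\dots,n_mt_m)$ with integers $1\le n_l<2^k$.*

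*Proof.* Give the variables positive, rationally independent weights $\omega_l$. Choose a basis of $\mathcal V$ whose lowest-weight Taylor monomials are distinct. Put $t_l=\epsilon^{\omega_l}$ and let $\epsilon\to0$. After rescaling columns, the evaluation matrix tends to that of these monomials on $\{1,\dots,2^k-1\}^m$.

Each variable occurs with fewer than $2^k$ distinct exponents. By Descartes' rule of signs, the corresponding powers are independent on $\{1,\dots,2^k-1\}$, and so their products are independent on the grid. Hence some maximal minor is a nonzero entire function of $t$. ∎

Write $\nu=\nu_\eta$. Translations and coordinate scalings move the $m$ means and $m$ variances independently, so $d\ge2m$. It follows that $k\ge4$ and $m+1+2k<2^k$.

**Reduction to exponentials:** Invertible row and column operations replace $f_j$ by $\sigma_j$. The variation of output $j$ is then a combination of $1,\sigma_j,\sigma_j^2$ and the coordinates of $h\dot\sigma_j$.

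Give all outputs the bias $b$, let $b\to-\infty$, and put $E_j=e^{w_j\cdot h}$ and $E_S=\prod_{j\in S}E_j$. Both $e^{-b}\sigma_j$ and $e^{-b}\dot\sigma_j$ tend to $E_j$. By dominated convergence, a rescaling of $J_A$ tends to the matrix of the system
$$\delta\nu(E_S)+\nu\Big(E_S\sum_{j\in S}\chi_j\Big)=0\quad(S\subseteq A),\qquad \chi_j=\kappa_j^-E_j^{-1}+\kappa_j^+E_j+\ell_j(h).\tag{3}$$
The unknowns are $\delta\nu\in W_\eta$, the scalars $\kappa_j^\pm$, and the affine functions $\ell_j$.

The entries of this matrix are entire in $w$, and those of $J_A$ are analytic in the biases. It therefore suffices to find one $w$ for which (3) has nullity at most $m(m+1)$.

**Choice of weights:** Group $B$ has outputs $(l,i)$ with weights $2^it_le_l$, for $l\in[m]$ and $0\le i<k$. It also has a second copy $(l,*)$ of each output $(l,0)$. Group $C$ has $mk$ outputs with weights $2^i\tilde t_le_l$. Any remaining outputs copy an output of $C$. We take $(t,\tilde t)$ generic, so that the finitely many uses of Lemma 7 below are all valid.

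For all but countably many $t_l$, the functions
$$1,\quad h_1,\dots,h_m,\quad e^{\pm2^it_lh_l}\ \ (0\le i<k)\tag{4}$$
are independent on $K$. Otherwise, we could find $m+2$ nonzero exponential sums in $h_l$, with disjoint sets of frequencies, that are all affine on $K$. These sums are independent because $h_l$ ranges over an interval, but the affine functions have dimension $m+1$. The same holds for $\tilde t_l$.

**Solving the system:** The sets $S_1=\{(l,i)\}$ and $S_2=\{(l,*),(l,0),\dots,(l,i-1)\}$ satisfy $E_{S_1}=E_{S_2}$. For $S\subseteq C$, subtracting the equations for $S\cup S_1$ and $S\cup S_2$ gives
$$\nu\Big(E_SE_{S_1}\Big[\sum_{j\in S_1}\chi_j-\sum_{j\in S_2}\chi_j\Big]\Big)=0.$$
The bracket lies in the span of (4). By Lemma 7 and uniqueness of Laplace transforms, it vanishes on $K$. Thus $\chi_{(l,*)}=\chi_{(l,0)}$ and $\chi_{(l,i)}=2^i\chi_{(l,0)}$. By independence of (4), all $\kappa_j^\pm$ with $j\in B$ vanish.

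The unknowns of group $B$ are therefore determined by the $m(m+1)$ coefficients of the functions $\ell_{(l,0)}$. Suppose these coefficients are zero. The equations with $S\subseteq B$ and Lemma 7 give $\delta\nu=0$. For $j\notin B$, the equations for $S\cup\{j\}$ with $S\subseteq B$ then give $\chi_j=0$ in the same way. So the nullity is at most $m(m+1)$. ∎

## C Proof of Lemma 2

### C.1 Unique continuation

With unbounded features, expectations need not be analytic in the weights. The next lemma replaces analyticity. Its last step is the classical argument behind Watson's uniqueness theorem [7].

**Lemma 8.** *Let $\nu$ satisfy Assumption 3, let $\ell,U,V$ be affine functions of $h$, and put $H(t)=\nu(\ell\,\dot\sigma(U+tV))$. If $H_0$ is analytic on $\mathbb R$ and $H-H_0$ is flat at $0$, then $H=H_0$.*

*Proof.* For bounded features, $H$ is analytic. Consider the piecewise affine case. The set of flat points of $H-H_0$ is closed, and we show that it is open. After shifting $t$ and possibly negating $V$, it suffices to prove that $H=H_0$ for small $t>0$.

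*Step 1: $H$ extends from small $t>0$ to a bounded holomorphic function on a sector $|t|<t_0$, $|\arg t|<\gamma$, with $\gamma>\pi/4$.*

Treat each Gaussian component separately. Cut $\mathbb R^r$ into finitely many *generalized simplices*
$$\Big\{z_0+\sum_iy_i\mathbf r_i:\ z_0\in\Delta,\ y_i\ge0\Big\},$$
where $\Delta$ is a simplex whose edge directions together with the rays $\mathbf r_i$ form a basis. Choose them so that on each one $h$ is affine and $U$ has constant sign. Since $\dot\sigma$ is even, we may assume $U\ge0$. Then
$$U+tV=u+tv+\sum_i(u_i+tv_i)y_i,\qquad u_i\ge0,$$
where $u,v$ are bounded functions of $z_0$.

For the indices with $u_i>0$, put $y_i=y\,\omega_i/(u_i+tv_i)$. For the others, put $y_i=\varrho\,\vartheta_i$. Here $y,\varrho\ge0$, and $\omega,\vartheta$ range over standard simplices. The contribution to $H$ becomes an integral, over the compact set of $(z_0,\omega,\vartheta)$, of
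$$\int_0^\infty\!\!\int_0^\infty P_t(y,\varrho)\,\dot\sigma(u+tv+y+t\kappa\varrho)\,dy\,d\varrho .$$
Here $\kappa$ is real and bounded, and $P_t$ is a polynomial times $e^{-Q_t}$ for a quadratic polynomial $Q_t$. All coefficients are holomorphic near $t=0$, and the leading form of $Q_0$ is uniformly positive definite.

Shifting $y$ by $t\kappa\varrho$ turns this expression into
$$\int_0^\infty\!\!\int_0^\infty P_t(y-t\kappa\varrho,\varrho)\,\dot\sigma(u+tv+y)\,dy\,d\varrho
-\int_0^1\!\!\int_0^\infty t\kappa\varrho\,P_t((\lambda-1)t\kappa\varrho,\varrho)\,\dot\sigma(u+tv+\lambda t\kappa\varrho)\,d\varrho\,d\lambda .$$
The first term is holomorphic near $0$.

For the second, note that $\dot\sigma(\zeta)$ is bounded on $|\operatorname{Im}\zeta|\le1+|\operatorname{Re}\zeta|$. For a sufficiently small fixed $\alpha>0$, its argument stays in this region whenever $|t|$ is small and $|\arg(t\varrho)|<\alpha$. The factor $P_t$ has uniform Gaussian decay in $\varrho$ for small $|t|$ and $|\arg\varrho|\le\pi/4-\alpha/2$.

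Integrating along any ray $\arg\varrho=-\varphi$ in this range gives a bounded holomorphic function of small $t$ with $|\arg t-\varphi|<\alpha$. By Cauchy's theorem, these functions agree on overlaps. This proves Step 1 with $\gamma=\pi/4+\alpha/2$. If no $u_i$ is zero, the original integral is already holomorphic near $0$. If all $u_i$ are zero, the same rotation applies to it directly.

*Step 2: uniqueness.* Cauchy's estimates for $\sigma$ and Gaussian moment bounds give $|(H-H_0)^{(l)}(t)|\le C^{l+1}(l!)^{3/2}$ for small real $t$. By flatness and Taylor's theorem, for some $\epsilon>0$,
$$|H(t)-H_0(t)|\le\inf_l C^{l+1}(l!)^{1/2}t^l=O(e^{-\epsilon/t^2}).$$
Substitute $t=\zeta^{-2\gamma/\pi}$. We obtain a bounded holomorphic function on a right half-plane that decays faster than every exponential on the real axis, because $4\gamma/\pi>1$. By the Phragmén–Lindelöf principle, it is zero. ∎

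### C.2 Matching the features

We write $\equiv$ for equality of Taylor series at the base point.

**The map $\psi_1$ is affine in the weights:** Let $\nabla_j$ be the gradient in the weight coordinates of $\tau_j$. Since $\nabla_jf_{\tau_j}$ is a multiple of $x$, we have John's relation $\nabla_1f_{\tau_1}\wedge\nabla_2f_{\tau_2}=0$. Applying $\nabla_1\wedge\nabla_2$ to $G_{\{1,2,3\}}$ gives
$$\nu\big(R\,f_{\psi_3(\tau_3)}\big)\equiv0,\qquad R=\nabla_1f_{\psi_1(\tau_1)}\wedge\nabla_2f_{\psi_2(\tau_2)}.$$
As $\psi_3$ is a local diffeomorphism, Lemma 3 applies to each Taylor coefficient of $R$. So $R\equiv0$ for every $h\in K$.

Write $\psi_j=(c_j,s_j,\beta_j)$ as functions of $\tau_j$, and let $L_j$ be the transposed Jacobian of $\beta_j$ in the weight coordinates. Then
$$\nabla_jf_{\psi_j}=\nabla_jc_j+\sigma_j\nabla_js_j+s_j\dot\sigma_jL_jx .$$
Lemma 4, applied by induction on the order of the Taylor coefficients, separates the nine terms of $R$. Thus, for $h\in K$, each of $\nabla_1c_1,\nabla_1s_1,L_1x$ has a flat wedge product with each of $\nabla_2c_2,\nabla_2s_2,L_2x$.

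At the base point, the vectors $\nabla_jc_j$, $\nabla_js_j$ and $L_jx$ for $h\in K$ span $\mathbb R^{m+1}$, by Assumption 2 and invertibility of $D\psi_j$. Since $m+1\ge2$, it follows that $\nabla_jc_j\equiv\nabla_js_j\equiv0$ for $j=1,2$. Hence $L_1$ and $L_2$ are invertible at the base point.

Fix $\tau_2=\theta_2'$. Each Taylor coefficient of $L_2^{-1}L_1$ has every $x=(1,h)$ with $h\in K$ as an eigenvector. The eigenvalue is continuous in $h$ and takes finitely many values, so Assumption 2 makes this coefficient a scalar matrix. Thus $L_1\equiv\lambda L_2$ for a scalar series $\lambda$. Symmetry of mixed partial derivatives gives
$$(\partial_i\lambda)L_2^\top e_l\equiv(\partial_l\lambda)L_2^\top e_i$$
for all weight coordinates $i,l$. So $\lambda$ does not depend on the weights.

Now let $c_1,s_1,\beta_1$ and $L=L_1$ denote values at the base point, and put $U=\beta_1\cdot x$ and $U'=\beta'_1\cdot x$. Let $(\phi,\phi')$ be $(1,1)$, or $(f_i,f'_i)$ with $i\in A$. Flatness of (1) gives $\nu'(\phi')=\nu(\phi)$ and, as series in $\delta\in\mathbb R^{m+1}$,
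$$\nu'\big(\phi'\,[c'_1+s'_1\sigma(U'+\delta\cdot x)]\big)\equiv\nu\big(\phi\,[c_1+s_1\sigma(U+\delta\cdot Lx)]\big).\tag{5}$$

**The bias directions agree:** Let $V=(Lx)_0$ be the bias coordinate of $Lx$. We show that $V=1$.

Take $\phi=\phi'=1$ in (5), differentiate once in any direction, and set $\delta=te_0$. For every affine $\ell$, we obtain an affine $\ell'$ with
$$s_1\nu\big(\ell\,\dot\sigma(U+tV)\big)=s'_1\nu'\big(\ell'\,\dot\sigma(U'+t)\big).\tag{6}$$
This holds first for Taylor series, and then for all $t$ by Lemma 8. The choice $\ell=V$ corresponds to $\ell'=1$.

Since $|\dot\sigma(u)-e^{-u}|\le2e^{-2u}$, the right side of (6) is $C_\ell e^{-t}+O(e^{-2t})$ as $t\to\infty$, and $C_V>0$. We make three choices of $\ell$.

1. For $\ell=1$, Fatou's lemma gives $\nu(|V|<1)=0$. So $|V|\ge1$ on $K$, and $V$ has constant sign there by connectedness.
2. For $\ell=V$, multiply (6) by $e^t$. Dominated convergence and $C_V>0$ show that the sign is positive and $\nu(V=1)>0$.
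3. For $\ell=V-1\ge0$, dominated convergence gives $C_\ell=0$. Multiplying by $e^{2t}$ and using Fatou's lemma gives $\nu(1<V<2)=0$.

Thus $V(K)$ is a connected subset of $[1,\infty)$ that contains $1$ and avoids $(1,2)$. So $V=1$ on $K$, and hence everywhere. Therefore $Lx=(1,\Psi h)$ for an invertible affine map $\Psi$.

**The feature laws agree:** With $\phi=\phi'=1$ and $\delta=te_0$, both sides of (5) are now analytic in $t$, so they agree on $\mathbb R$. Their limits at $\pm\infty$ give $c'_1=c_1$ and $s'_1=s_1$. Equation (5) becomes
$$\nu'\big(\phi'\sigma(U'+\delta\cdot(1,h))\big)\equiv\nu\big(\phi\,\sigma(U+\delta\cdot(1,\Psi h))\big).$$
Apply Lemma 3 to the image of $\phi'\nu'$ under $(h,U')$ minus the image of $\phi\nu$ under $(\Psi h,U)$. It gives $\phi'\nu'=\Psi_\#(\phi\nu)$. Taking $\phi=1$ and then $\phi=f_i$ proves the lemma. ∎

## D Proof of Theorem 1

Applying the same increasing affine map to $f_j$ and $f'_j$ preserves both equality of moments and equivalence. So whether an inequivalent competitor in $\Theta^n$ exists does not depend on $(c,s)$. By Fubini's theorem, we may therefore discard a null set of $(\eta,\theta)$. For each remaining $\eta$, we also discard the null sets of $\beta$ from Lemmas 1, 2 and 6, for all choices of indices.

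**Normalizing the competitor:** Let $m'$ be the rank of $w'_1,\dots,w'_n$, and let $I=\{i_1,\dots,i_{m'}\}$ index a basis. After an invertible affine change of the competitor's features,
$$\beta'_{i_l}=(0,e_l)\quad(l\le m'),\qquad w'_j\in\operatorname{span}(e_1,\dots,e_{m'})\quad(j\le n).$$
The new feature law lies in an enlarged chart $\xi=(\eta',\Psi)\mapsto\Psi_\#\nu'_{\eta'}$, whose variations $\delta\nu'$ span a space of dimension at most $d'$. There are countably many choices of the chart, $I$ and $d$, so we fix one. We also fix a set $A\supseteq I$ of $a$ outputs and a subset $B\subseteq A$ of size $m+2$.

**Applying Sard's theorem:** Consider the following $p$ equations for $\psi\in\Theta$:
$$\nu_\eta(f_\psi)=\nu'_\xi(f_\tau),\qquad \nu_\eta(f_\psi f_i)=\nu'_\xi(f_\tau f'_i)\quad(i\in B).$$
By the inverse function theorem, the solutions at which the derivative in $\psi$ is invertible are covered by countably many smooth local branches. Each branch $\psi(\tau)$ is a smooth function of $(\eta,\theta_B)$ and of the right sides.

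Use Lemma 5 with $u=(\eta,\theta)$, and with $v$ consisting of $\xi$ and the free coordinates of $\theta'$. Let $\mathcal G$ contain:

- the differences $M_S(\nu_\eta,\theta)-M_S(\nu'_\xi,\theta')$;
- the coordinates of $\theta_j-\psi(\theta'_j)$, for all branches and all $j\notin A$;
- for every triple outside $A$ and all choices of branches, the functions (1) and all their $\tau$-derivatives, evaluated at $\tau_j=\theta'_j$.

Let $z$ be a point at which the two models have equal moments, with $(\eta,\theta)$ outside the discarded sets. Then $T=T_z$ projects onto all directions $(\delta\eta,\delta\theta)$. On $T$, the two models have equal moment derivatives.

An affine change of features can be absorbed into the output weights. So the directions $(\delta\eta,\delta\theta)$ attain the full ranges of $J_A$ and $J_{[n]}$.

**The competitor uses all features:** Comparing Lemma 1 for all $n$ outputs with the dimension available to the competitor gives
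$$d+np-m(m+1)\le d'+n(m'+3)-m'(m'+1).$$
Hence $(m-m')(n-m-m'-1)\le g$. Since $n>g+2m$, this forces $m'=m$.

**Three outputs are free:** The pairs $(\delta\nu',\delta\theta'_A)$ lie in a space of dimension at most $d'+ap-m(m+1)$. On this space, the competitor's derivative $J'_A$ has rank at least $d+ap-m(m+1)$, because its range contains that of $J_A$. Its kernel therefore has dimension at most $g$.

Let $T_1\subseteq T$ be the subspace where $\delta\eta=0$ and $\delta\theta_A=0$. It projects onto the directions of the other $n-a$ outputs, and on it $(\delta\nu',\delta\theta'_A)\in\ker J'_A$. So the subspace $T_0\subseteq T_1$ where $\delta\nu'=0$ and $\delta\theta'_A=0$ has codimension at most $g$.

Since $k\ge4$, condition (2) gives $n-a-g\ge m(k-1)\ge3$. By (F1), $T_0$ projects onto the directions of three outputs, which we label $1,2,3$.

By Lemma 6(a), we have $\theta_j=\psi_j(\theta'_j)$ for suitable branches $\psi_j$, $j=1,2,3$. Each function in $\mathcal G$ depends on $\xi$ only through finitely many expectations under $\nu'_\xi$. Thus $\delta\xi$ contributes nothing to its differential on $T_0$. In particular,
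$$\delta\theta_j=D\psi_j\,\delta\theta'_j\quad\text{on }T_0 .$$
It follows that each $D\psi_j$ is invertible and that $T_0$ projects onto $(\delta\theta'_1,\delta\theta'_2,\delta\theta'_3)$. By (F2), all the functions (1) are flat.

**All outputs agree:** Lemma 2 gives $\nu'=\Psi_\#\nu_\eta$ and $f'_i\circ\Psi=f_i$ on $K$ for $i\in A$. For any output $j$, write $f'_j\circ\Psi=f_\tau$ with $\tau\in\Theta$. Equality of first and second moments gives
$$\nu_\eta((f_\tau-f_j)\sigma_i)=0\qquad(i\in A\setminus\{j\}).$$
As $a-1\ge m+4$, Lemma 6(b) yields $\tau=\theta_j$. The two models are equivalent. ∎

## E Proofs of Corollaries 1 and 2

**Verifying Assumption 1:** A tanh network forms one chart, with $\omega=z$ and $\rho_\eta$ the prior density. Its features are bounded, and their parameter derivatives grow polynomially in $z$.

For a ReLU or leaky ReLU network, $\mathbb R^r$ can be cut into generalized simplices on which the network is affine, and their number is bounded in terms of the architecture. The condition that given vertices, rays and affine pieces describe such a decomposition is semialgebraic in these data and the weights.

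By semialgebraic choice and smooth cell decomposition [2], the weight space splits into finitely many cells, each diffeomorphic to an open cube, on which these data can be chosen smoothly. Pull each generalized simplex back to a fixed product of a simplex and an orthant. Then $h_\eta$ is affine in $\omega$ and $\rho_\eta$ has locally uniform Gaussian decay. So each cell gives a chart with at most $q$ parameters.

**Proof of Corollary 2:** Regard the true law as a chart with no parameters. Then $m\le d\le m(m+1)$ and $d'\le q+m(m+1)$, so $g\le q+m^2$. Apply Theorem 1. ∎

**Proof of Corollary 1:** For almost every $\eta$, all weight matrices have full column rank. Then $h=h_\eta$ is an embedding, and the least singular value of $Dh(z)$ is at least $e^{-C(1+|z|)}$.

The support is bounded and connected. By the first observation in the proof of Lemma 6(a), which needs only exponential moments, each successive generic unit of the last layer lies outside the span of $1$ and the earlier units. So Assumptions 2 and 3 hold almost everywhere. It remains to show that $d(\eta)$ is maximal almost everywhere, so that $g=0$.

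A parameter direction together with an affine vector field induces variations $\delta h(z)$ and $\delta\rho(z)$, and
$$\delta\nu(\phi)=\int\big(\rho\,\nabla\phi(h)\cdot\delta h+\phi(h)\,\delta\rho\big)\,dz .$$
Put $X=(Dh^\top Dh)^{-1}Dh^\top\delta h$. We claim that $\delta\nu=0$ if and only if
$$\delta h=Dh\,X\quad\text{and}\quad\delta\rho=\operatorname{div}(\rho X)\qquad\text{for all }z.$$
For necessity, test first with locally supported $\phi$ that vanish on the embedded manifold, and then with arbitrary locally supported $\phi$. For sufficiency, integrate by parts, using that $X$ grows at most exponentially.

After clearing powers of $\det(Dh^\top Dh)$, these are linear equations in the direction, with coefficients analytic in $\eta$. The parameter space is connected, so their rank is constant almost everywhere. Thus $d(\eta)$ is constant almost everywhere. Since $d$ is lower semicontinuous, this constant is its maximum. Theorem 1 now applies with $g=0$ and $d\le q+m^2+m$. ∎

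## F Proof of Theorem 2

**Part (a):** Enlarge the chart to $\xi=(\eta,\Psi)\mapsto\Psi_\#\nu_\eta$. Consider the nonempty open set of $(\xi,\theta)$ where $d(\eta)\ge2^n$, the $w_j$ span $\mathbb R^m$, and $0<c_j<c_j+s_j<1$. Restrict to the open subset where $\partial_\xi(M_S)_S$ has its largest rank, which is at most $2^n-1$.

For fixed $\theta$, the level sets of the moments are then manifolds. At each point they have a tangent vector with $\delta\nu\ne0$, so they contain a different feature law. The two models have the same spanning output weights, so an equivalence between them would have to be the identity. Hence they are inequivalent. Absorbing $\Psi$ into the output weights is an open map, and returns both models to the original chart.

**Part (b):** Choose $\theta^0$ with $c_j^0=1/4$, $s_j^0=1/2$, and weights $w_j^0$ whose subset sums are distinct. The $2^n$ products $f^0_S=\prod_{j\in S}f_{\theta_j^0}$ are linearly independent. Indeed, after division by $\prod_j(1-\sigma(\beta^0_j\cdot x))$, they span $2^n$ distinct exponentials.

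Let $(\phi_S)$ be the dual basis of their span in $L^2(\nu)$, and put
$$\rho_\theta=\sum_SM_S(\nu,\theta)\,\phi_S .$$
The $\phi_S$ are bounded and $\rho_{\theta^0}=1$. So $\rho_\theta$ is positive for $\theta$ near $\theta^0$. By construction,
$$M_S(\rho_\theta\nu,\theta^0)=M_S(\nu,\theta)\quad\text{for all }S,$$
and $S=\emptyset$ shows that $\rho_\theta\nu$ is a probability law.

Fix $s=s^0$ and some $c\ne c^0$ close to $c^0$, and let $\beta$ vary near $\beta^0$. Then $\beta\mapsto\rho_\theta\nu$ is a chart with $n(m+1)$ parameters. The models $(\nu,\theta)$ and $(\rho_\theta\nu,\theta^0)$ have the same law of $Y$ but different flip probabilities. ∎
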